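\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{Sharp conditions for functional large and moderate deviations of Gaussian neural networks\\ with bounded activation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Macci, Pacchiarotti and Torrisi proved large and moderate deviation principles for Gaussian fully connected networks of fixed depth, with a bounded continuous activation and finitely many inputs. We study how far these principles extend to the uniform norm on a compact input set. Our negative results assume that this set contains a segment and that the biases have positive variance. The large deviation principle extends for every bounded continuous activation if and only if the hidden widths are asymptotically proportional. For all widths and every moderate scaling, there is a continuous periodic activation for which the moderate deviation principle does not extend. For every concave modulus of continuity and arbitrary widths, we compute up to constants the worst-case size of the supremum of the network, and we construct one activation which attains it. This gives an explicit necessary and sufficient condition for each principle to hold for all bounded activations with that modulus.
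\end{abstract}

\section{Introduction}

A neural network with random parameters describes both the starting point of training and the prior of a Bayesian model. Its typical behavior at large width is Gaussian, and its rare behavior has recently been related to feature learning \cite{PTZ}. Since a network is a random function, one would like to have estimates which control all the inputs at the same time.

We consider fully connected networks with $L\geq1$ hidden layers of widths $n_1,\ldots,n_L$, input dimension $n_0$, output dimension $n_{L+1}$ and activation $\sigma:\R\to\R$. For $x$ in a compact set $T\subset\R^{n_0}$ they are defined by
\begin{equation}\label{eq:model}
Z^{(1)}(x)=b^{(1)}+W^{(1)}x,\qquad
Z^{(\ell+1)}(x)=b^{(\ell+1)}+W^{(\ell+1)}\sigma(Z^{(\ell)}(x))
\end{equation}
for $1\leq\ell\leq L$, where $\sigma$ acts on each coordinate. Given $C_b\geq0$ and $C_W>0$, we assume that:
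\begin{itemize}
\item the entries of $b^{(\ell)}\in\R^{n_\ell}$ have law $N(0,C_b)$;
\item the entries of $W^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$ have law $N(0,C_W/n_{\ell-1})$;
\item the entries of all these vectors and matrices are independent.
\end{itemize}
The hidden widths $n_\ell=n_\ell(n)$ diverge as $n\to\infty$, and $v_n^*$ denotes the one which grows most slowly. Everything else is fixed.

The Gaussian limit of $Z^{(L+1)}$ goes back to Neal \cite{Neal}. Functional versions are proved in \cite{BFFP} for Lipschitz activations, and in \cite{Hanin} for activations with a polynomially bounded derivative. Macci, Pacchiarotti and Torrisi \cite{MPT} proved the large deviation principle (LDP) for $Z^{(L+1)}/\sqrt{v_n^*}$ with speed $v_n^*$. They also proved moderate deviations, that is, the LDP for $\sqrt{a_n}Z^{(L+1)}$ with speed $1/a_n$ whenever
\begin{equation}\label{eq:an}
a_n\to0\quad\mbox{and}\quad a_nv_n^*\to\infty.
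\end{equation}
Their theorems hold for every bounded continuous $\sigma$ and allow widths of different orders, but they require $T$ to be finite. Activations of linear growth are considered in \cite{Vogel}, and a functional LDP for the covariance process is proved in \cite{ABH}. The closest work to ours is \cite{MPPTT}, which proves the LDP for the output in the uniform norm, for Lipschitz activations (bounded or not) and widths of possibly different orders. We are not aware of earlier functional moderate deviations for deep networks, or of counterexamples to either functional principle.

In this paper we ask whether the finiteness of $T$ can be removed from the theorems of \cite{MPT}, with their other hypotheses unchanged. The answer depends on the architecture. Our results are the following; the lower bounds and the negative statements assume that $C_b>0$ and that $T$ contains a segment.
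\begin{itemize}
\item To each concave modulus of continuity $\omega$ and each choice of widths we associate a number $\Lambda_L$, by an explicit recursion over the layers. The supremum of the network is at most of order $\Lambda_L$ for every bounded activation with modulus $\omega$. One activation $\sigma_\omega$ attains this order for all widths (Theorem \ref{th:sup}).
\item For $s_n=v_n^*$ or $s_n=1/a_n$, the functional LDP with speed $s_n$ holds for all bounded activations with modulus $\omega$ if and only if $\Lambda_L=o(\sqrt{s_n})$ (Theorem \ref{th:criterion}).
\item Large deviations extend to the uniform norm for every bounded continuous $\sigma$ if and only if all the ratios $n_\ell/v_n^*$ stay bounded. Moderate deviations fail to extend for some continuous periodic $\sigma$, whatever the widths and the sequence $\{a_n\}_n$ (Theorem \ref{th:continuous}).
\end{itemize}
Thus, for bounded activations and proportional widths, the Lipschitz hypothesis of \cite{MPPTT} can be replaced by continuity. On the other hand, widening a single layer by any diverging factor can destroy the principle. For instance, take two hidden layers and a modulus of order $(\log(1/t))^{-\beta}$, with $0<\beta<1/2$. Then the functional LDP with speed $v_n^*$ holds for the whole class exactly when
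$$n_1^{1-2\beta}\ll n_2\ll n_1(\log n_1)^{2\beta}.$$

The proofs follow the metric size of the image of $T$ from one layer to the next. The upper bound uses Dudley's chaining \cite{Dudley}. The lower bound uses an activation modeled on the coordinates of Peano's curve \cite{Peano}, a pair-counting argument in the style of Kaufman \cite{Kaufman}, and Talagrand's majorizing measure theorem \cite{Talagrand}. Its main step, Lemma \ref{lem:inflation}, treats a wide layer followed by a narrow one. That lemma is a multiscale version, for a set instead of its convex hull, of Milman's observation that a low-dimensional random projection looks like a ball (see \cite[Chapter 11]{Vershynin}). When $L=1$ the output is, up to the bias, a sum of i.i.d.\ random functions. In that case the positive part of Theorem \ref{th:continuous} follows from Cram\'er's theorem in Banach spaces, moderate deviations are covered by the theory in \cite{Ledoux}, and our counterexample is in the spirit of \cite{SD}.

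The statements are collected in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. In Section \ref{sec:examples} we evaluate the criterion for proportional widths and in some examples.

\section{Main results: statements and remarks}\label{sec:main}

The first two conditions below are the hypotheses of \cite{MPT}. The third one is used only for lower bounds.

\begin{condition}\label{c:sigma}
The activation $\sigma$ is bounded and continuous.
\end{condition}

\begin{condition}\label{c:widths}
One of the sequences $n_1(n),\ldots,n_L(n)$, denoted by $v_n^*$, satisfies $v_n^*\to\infty$ and $n_\ell(n)/v_n^*\to\gamma_\ell\in[1,\infty]$ for $\ell=1,\ldots,L$.
\end{condition}

\begin{condition}\label{c:nondeg}
We have $C_b>0$, and $T$ contains a segment of positive length.
\end{condition}

A speed $s_n$ is called \emph{admissible} if either $s_n=v_n^*$, or $s_n=1/a_n$ with $\{a_n\}_n$ as in \eqref{eq:an}. Under Conditions \ref{c:sigma} and \ref{c:widths}, Theorems 2.1 and 2.2 of \cite{MPT} state that, for every admissible speed and every finite set $\underline{x}\subset T$, the restriction of $Z^{(L+1)}/\sqrt{s_n}$ to $\underline{x}$ satisfies the LDP with speed $s_n$ and a good rate function $I_{\underline{x}}$. We shall not need the formulas for $I_{\underline{x}}$ given there. Let $\mathcal{C}=C(T;\R^{n_{L+1}})$, with the norm $\|z\|_T=\max_h\sup_{x\in T}|z_h(x)|$.

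\begin{definition}
The \emph{functional principle holds} with speed $s_n$ if the sequence $\{Z^{(L+1)}/\sqrt{s_n}\}_n$ satisfies the LDP on $\mathcal{C}$ with speed $s_n$ and good rate function
$$I(z)=\sup\{I_{\underline{x}}(z|_{\underline{x}}):\underline{x}\subset T\ \mbox{finite}\}.$$
It \emph{fails} if this sequence satisfies no LDP on $\mathcal{C}$ with speed $s_n$, whatever the rate function.
\end{definition}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. We write $\sigma\in H^\omega$ if
$$|\sigma(t)-\sigma(t')|\leq C\omega(|t-t'|)\quad\mbox{for some $C$ and all }t,t'\in\R.$$
Such functions are bounded, and every bounded uniformly continuous function belongs to some class $H^\omega$.

A \emph{profile} is a positive, nonincreasing, integrable function on $[0,\infty)$. For a profile $f$ and an integer $d\geq1$ we define two new profiles by
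\begin{equation}\label{eq:operators}
\begin{split}
\mathcal{P}_df(u)&:=e^{-u^2/d}\Big(f(u)+\frac{1}{\sqrt d}\int_u^\infty f(t)\,dt\Big),\\
\mathcal{R}_df(u)&:=e^{-u^2/d}\,\omega\big(\mathcal{P}_df(u)\big).
\end{split}
\end{equation}
Finally we set
\begin{equation}\label{eq:Lambda}
f_0(u):=e^{-u^2},\qquad f_\ell:=\mathcal{R}_{n_\ell}f_{\ell-1},\qquad \Lambda_\ell:=\int_0^\infty f_\ell(u)\,du.
\end{equation}
Note that $f_\ell\leq1$, and that $\Lambda_\ell$ depends only on $\omega$ and $n_1,\ldots,n_\ell$.

\begin{theorem}[Size of the supremum]\label{th:sup}
Let $\omega$ be a modulus. The constants $c,C>0$ below do not depend on the hidden widths.
\begin{enumerate}
\item[(i)] For every $\sigma\in H^\omega$ there exists $C$ such that
$$P\big(\|Z^{(L+1)}\|_T>C(\Lambda_L+u)\big)\leq Ce^{-u^2}\quad\mbox{for all }u\geq1.$$
\item[(ii)] There exists a periodic function $\sigma_\omega\in H^\omega$, depending only on $\omega$, with the following property. If $\sigma=\sigma_\omega$ and Condition \ref{c:nondeg} holds, then for all $n_1,\ldots,n_L\geq4$
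$$P\big(\|Z^{(L+1)}\|_T\geq c\Lambda_L-C\big)\geq1/2.$$
\end{enumerate}
\end{theorem}

\begin{theorem}[Activations with a given modulus]\label{th:criterion}
Assume Condition \ref{c:widths}. Let $\omega$ be a modulus and let $s_n$ be an admissible speed.
\begin{enumerate}
\item[(i)] If $\Lambda_L/\sqrt{s_n}\to0$, then the functional principle holds with speed $s_n$ for every $\sigma\in H^\omega$.
\item[(ii)] If $\Lambda_L/\sqrt{s_n}\not\to0$ and Condition \ref{c:nondeg} holds, then it fails for $\sigma=\sigma_\omega$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Continuous activations]\label{th:continuous}
Assume Condition \ref{c:widths}.
\begin{enumerate}
\item[(i)] If $\gamma_1,\ldots,\gamma_L<\infty$, then the functional principle holds with speed $v_n^*$ for every $\sigma$ satisfying Condition \ref{c:sigma}.
\item[(ii)] If some $\gamma_\ell$ is infinite and Condition \ref{c:nondeg} holds, then it fails with speed $v_n^*$ for some continuous periodic $\sigma$.
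\item[(iii)] If Condition \ref{c:nondeg} holds and $\{a_n\}_n$ satisfies \eqref{eq:an}, then it fails with speed $1/a_n$ for some continuous periodic $\sigma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Up to constants, $f_\ell(u)$ is the diameter of the pieces when the image of $T$ in layer $\ell$ is cut into $e^{u^2}$ pieces, in the worst case over $H^\omega$. The factors $e^{-u^2/d}$ in \eqref{eq:operators} express that a layer has dimension $d$. The integral expresses that a set with much more than $e^d$ distinguishable points contains pairs whose distance is greatly increased by a Gaussian map into $\R^d$. This is how a wide layer acts on a narrow one.
\end{remark}

\begin{remark}
The criterion in Theorem \ref{th:criterion} is necessary and sufficient for the class $H^\omega$, and for the single activation $\sigma_\omega$. Other members of the class, such as the smooth ones, may behave better.
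\end{remark}

\begin{remark}
In all our counterexamples $\|Z^{(L+1)}\|_T/\sqrt{s_n}$ does not even tend to zero in probability, so $\{Z^{(L+1)}\}_n$ is not tight in $\mathcal{C}$. Hence the hypothesis on $\sigma'$ in \cite[Theorem 1.2]{Hanin} cannot be replaced by continuity and polynomial growth of $\sigma$, which is the form in which that theorem is quoted in \cite{MPT}.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

After some preliminaries we prove the upper estimates on the hidden layers, construct $\sigma_\omega$, and prove the lower estimates. The three theorems then follow in turn. The letters $c,C,K$ denote positive constants which may change from line to line. They never depend on the hidden widths, on the dimensions $m,d$, or on $u$.

\subsection{Preliminaries on large deviations and Gaussian matrices}

We use the terminology of \cite{DZ}. For $z\in\mathcal{C}$ let
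$$\mathrm{osc}_\delta(z):=\max_h\sup\{|z_h(x)-z_h(x')|:x,x'\in T,\ |x-x'|\leq\delta\}.$$
Given the hidden layers, $Z^{(L+1)}_h(x)$ is centered Gaussian with variance less than $q:=1+C_b+C_W\|\sigma\|_\infty^2$. Therefore
\begin{equation}\label{eq:onepoint}
P(|Z_h^{(L+1)}(x)|>t)\leq2e^{-t^2/(2q)}.
\end{equation}

\begin{lemma}\label{lem:LD}
Assume Conditions \ref{c:sigma} and \ref{c:widths}, and let $s_n$ be admissible.
\begin{enumerate}
\item[(a)] The functional principle holds if, for every $\varepsilon>0$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\frac1{s_n}\log P\big(\mathrm{osc}_\delta(Z^{(L+1)})>\varepsilon\sqrt{s_n}\big)=-\infty.$$
\item[(b)] It fails if $\|Z^{(L+1)}\|_T/\sqrt{s_n}$ does not tend to zero in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $M$, choose $\delta_k$ so that $P(\mathrm{osc}_{\delta_k}(Z^{(L+1)})>\sqrt{s_n}/k)\leq e^{-kMs_n}$ for all $n$. This is possible by the hypothesis for large $n$, and by continuity of the paths for the other values of $n$. Using \eqref{eq:onepoint} on a finite $\delta_1$-net and the Arzel\`a--Ascoli theorem, we get exponential tightness. The finite-dimensional LDPs of \cite{MPT} then lift to $\mathcal{C}$ by \cite[Theorems 4.6.1 and 4.2.4]{DZ}, as in \cite[Proposition 2.14]{MPPTT}.

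(b) Suppose that the LDP holds with a rate function $J$. The lower bound for the open sets $\{z:|z_h(x)|>t\}$ and \eqref{eq:onepoint} give $J(z)\geq\|z\|_T^2/(2q)$. The upper bound for the closed sets $\{z:\|z\|_T\geq\varepsilon\}$ then gives convergence to zero in probability.
\end{proof}

For $y\in\R^m$ we write $|y|$ for the Euclidean norm and $\|y\|:=|y|/\sqrt m$. Unless otherwise stated, distances and diameters refer to $\|\cdot\|$. We set
$$\phi_0(x):=x,\qquad\phi_\ell(x):=\sigma(Z^{(\ell)}(x)),\qquad S_\ell:=\phi_\ell(T)\subset\R^{n_\ell}.$$
Below, $W$ is a $d\times m$ matrix with independent $N(0,C_W/m)$ entries and $\xi\in\R^m$ is distributed as one of its rows. For a compact $S\subset\R^m$ we put $w(S):=\E\max_{y\in S}\langle\xi,y\rangle$. We use the following standard facts (see \cite{Vershynin}).
\begin{enumerate}
\item[(F1)] For $y\neq0$ and $u,\eta>0$,
$$P\big(\|Wy\|>C(1+u/\sqrt d)\|y\|\big)\leq e^{-u^2},\qquad P\big(\|Wy\|\leq\eta\|y\|\big)\leq(C\eta)^d.$$
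\item[(F2)] A subset of $\R^d$ of diameter $r$ is a union of at most $e^{u^2}$ sets of diameter at most $6re^{-u^2/d}$.
\item[(F3)] If $\|y\|\leq r$ on $S$, then $P(|\max_{y\in S}\langle\xi,y\rangle-w(S)|>Cru)\leq2e^{-u^2}$.
\item[(F4)] (Majorizing measure theorem \cite{Talagrand}; see \cite[Theorem 8.6.1]{Vershynin}.) There exist sets $T_j\subset S$ with at most $2^{2^j}$ points such that
$$\sum_{j\geq0}2^{j/2}\dist(y,T_j)\leq Cw(S)\quad\mbox{for all }y\in S.$$
\end{enumerate}

By concavity, a modulus is subadditive, $\omega(t)\geq\min\{t,1\}$, and $\omega(at)\leq a\omega(t)$ for $a\geq1$. In particular $\omega(t)\leq(1+t/r)\omega(r)$ for all $r>0$. Taking $r=\|y-y'\|$ we get, for $\sigma\in H^\omega$ and in every dimension,
\begin{equation}\label{eq:vector-modulus}
\|\sigma(y)-\sigma(y')\|\leq C\omega(\|y-y'\|).
\end{equation}
Moreover, for two profiles $f,g$ and $K\geq1$, it follows from \eqref{eq:operators} that
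\begin{equation}\label{eq:dilation}
f\leq Kg(\cdot/K)\quad\Longrightarrow\quad\mathcal{R}_df\leq K^2(\mathcal{R}_dg)(\cdot/K).
\end{equation}

\subsection{Covering the hidden layers}

We say that a set is \emph{$f$-small from $u_0$} if, for every $u\geq u_0$, it is a union of at most $e^{u^2}$ sets of diameter at most $f(u)$.

\begin{lemma}\label{lem:chaining}
Let $f$ be a profile, let $u\geq1$, and let $S\subset\R^m$ be $f$-small from $u$. With probability at least $1-e^{-u^2}$, for all $y,y'\in S$,
$$\|W(y-y')\|\leq C\Big(1+\frac u{\sqrt d}\Big)\big(\|y-y'\|+f(u)\big)+\frac C{\sqrt d}\int_u^\infty f(t)\,dt.$$
\end{lemma}

\begin{proof}
Let $t_j:=2^j\max\{u,\sqrt d\}$ for $j\geq0$. Choose maps $\pi_j:S\to S$ with at most $e^{t_j^2}$ values such that $\|\pi_jy-y\|\leq f(t_j)$. There are at most $e^{5t_j^2}$ vectors $\pi_{j+1}y-\pi_jy$, and at most $e^{2t_0^2}$ vectors $\pi_0y-\pi_0y'$. Apply the first bound in (F1) to them, with $3t_j$ and $3t_0$ in place of $u$, respectively. The exceptional event has probability at most $2\sum_je^{-4t_j^2}\leq e^{-u^2}$. Outside it, since $\pi_jy\to y$ and $t_j\geq\sqrt d$,
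$$\|W(y-y')\|\leq\frac C{\sqrt d}\Big(t_0\|y-y'\|+\sum_{j\geq0}t_jf(t_j)\Big).$$
The last sum is at most $t_0f(u)+2\int_u^\infty f$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\sigma\in H^\omega$. There exists $K\geq1$ such that, for every $u_0\geq1$, the following holds with probability at least $1-2Le^{-u_0^2}$: for $\ell=0,\ldots,L$, the set $S_\ell$ is $Kf_\ell(\cdot/K)$-small from $3^\ell u_0$.
\end{lemma}

\begin{proof}
The case $\ell=0$ follows from (F2). By induction and \eqref{eq:dilation}, it is enough to prove the following claim. If $S\subset\R^m$ is $f$-small from $u_0$ and $b\in\R^d$, then $\sigma(b+WS)$ is $C(\mathcal{R}_df)(\cdot/6)$-small from $3u_0$ with probability at least $1-2e^{-u_0^2}$.

With this probability, the bound of Lemma \ref{lem:chaining} holds for all $u\in\{2^iu_0:i\geq0\}$. For such $u$, the set $WS$ is a union of at most $e^{u^2}$ sets of diameter at most
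$$C(1+u/\sqrt d)\,e^{u^2/d}\,\mathcal{P}_df(u).$$
By (F2) we can cut each of them into at most $e^{3u^2}$ sets of diameter at most $C\mathcal{P}_df(u)$. By \eqref{eq:vector-modulus}, their images under $\sigma(b+\cdot)$ have diameter at most $C\omega(\mathcal{P}_df(u))$. Cutting each image into at most $e^{u^2}$ sets, we obtain at most $e^{5u^2}$ sets of diameter at most $C\mathcal{R}_df(u)$. This proves the claim, because every $t\geq3u_0$ satisfies $3u\leq t<6u$ for one of these values of $u$.
\end{proof}

\subsection{The extremal activation}

We need a function which oscillates as much as $\omega$ allows on every interval, and whose values on that interval are evenly distributed.

\begin{lemma}\label{lem:sigma}
For every modulus $\omega$ there exists a $2$-periodic function $\sigma_\omega:\R\to[0,1]$ in $H^\omega$ with the following property. For all $a\in\R$ and $\delta>0$, if $N$ is standard Gaussian, then $\sigma_\omega(a+\delta N)$ has a density bounded by $6/\omega(\delta)$.
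\end{lemma}

\begin{proof}
For $j\geq0$ let $h_j$ be the integer power of $3$ such that $\omega(3^{-j})\leq h_j<3\omega(3^{-j})$. Then $h_0=1$, $h_j\to0$ and, by concavity, $h_{j+1}\in\{h_j,h_j/3\}$. We call $[i3^{-j},(i+1)3^{-j}]$, $i\in\mathbb{Z}$, the intervals of level $j$.

We construct continuous $2$-periodic functions $\sigma_j$ which map each interval of level $j$ affinely onto an interval of length $h_j$. Let $\sigma_0(t)$ be the distance from $t$ to $2\mathbb{Z}$. If $h_{j+1}=h_j/3$, let $\sigma_{j+1}=\sigma_j$. If $h_{j+1}=h_j$, consider an interval of level $j$ and let $p,p'$ be the values of $\sigma_j$ at its endpoints. We let $\sigma_{j+1}$ take the values $p,p',p,p'$ at the four points which divide this interval into thirds, and we interpolate linearly.

Let $J$ be an interval of level $j$. By induction, for every $k\geq j$ the function $\sigma_k$ maps $J$ onto $\sigma_j(J)$, and it maps the uniform law on $J$ to the uniform law on $\sigma_j(J)$. In particular $\|\sigma_k-\sigma_j\|_\infty\leq h_j$. So $\sigma_k$ converges uniformly to a function $\sigma_\omega$, which inherits these two properties. If $3^{-j-1}<|t-t'|\leq3^{-j}$, then
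$$|\sigma_\omega(t)-\sigma_\omega(t')|\leq2h_j\leq18\,\omega(|t-t'|).$$
The same bound is trivial for $|t-t'|>1$. Hence $\sigma_\omega\in H^\omega$.

Finally, let $j\geq0$ be the smallest integer with $3^{-j}\leq\delta$, so that $h_j\geq\omega(\delta)/3$. The density $\varphi$ of $a+\delta N$ is at most $\sum_J(\max_J\varphi)1_J$, where $J$ runs over the intervals of level $j$. Since $\varphi$ is unimodal, this step function has integral at most $1+2\cdot3^{-j}\max\varphi\leq2$. Hence $\sigma_\omega(a+\delta N)$ has a density bounded by $2/h_j$.
\end{proof}

\begin{lemma}\label{lem:smallball}
Let $C_b>0$ and $d\geq4$. Let $b\in\R^d$ have independent $N(0,C_b)$ entries, and let $O$ be an independent Haar distributed orthogonal matrix. Put $F(y):=\sigma_\omega(b+Oy)$. Then, for all $y\neq y'$ in $\R^d$ and $\eta>0$,
$$P\big(\|F(y)-F(y')\|\leq\eta\,\omega(\|y-y'\|)\big)\leq(C\eta)^{d/4}.$$
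\end{lemma}

\begin{proof}
Put $\delta:=\|y-y'\|$, $U:=b+Oy$, $V:=O(y'-y)$ and $k:=\lfloor d/2\rfloor$. The vector $V$ is uniform on the Euclidean sphere of radius $\delta\sqrt d$. Its first $k$ coordinates have density
$$\frac{\Gamma(d/2)}{\Gamma((d-k)/2)(\pi\delta^2d)^{k/2}}\Big(1-\frac{|t|^2}{\delta^2d}\Big)^{(d-k-2)/2}\leq(2\pi\delta^2)^{-k/2}\qquad(|t|<\delta\sqrt d).$$
This is at most $e^{d/2}$ times the density of $k$ independent $N(0,\delta^2)$ variables. Given $O$, the variables $U_i$ modulo $2$ are independent, with densities bounded by a constant. Therefore the law of $(U_i\bmod2,V_i)_{i\leq k}$ is at most $C^d$ times the product law in which each $U_i$ is uniform on $[0,2)$ and each $V_i$ is $N(0,\delta^2)$.

Under the product law, the variables $\sigma_\omega(U_i+V_i)-\sigma_\omega(U_i)$, $i\leq k$, are independent, and by Lemma \ref{lem:sigma} their densities are at most $6/\omega(\delta)$. The event in the statement forces them into a Euclidean ball of $\R^k$ of radius $\eta\omega(\delta)\sqrt d$, whose volume is at most $(C\eta\omega(\delta))^k$. Since $k\geq d/4$, its probability under the original law is at most $\min\{1,(C\eta)^k\}\leq(C\eta)^{d/4}$.
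\end{proof}

\subsection{Spreading measures over the hidden layers}

For a compactly supported probability measure $\mu$ on $\R^m$ and $u>0$, let
$$g_\mu(u):=\inf\{\diam B:B\mbox{ is a Borel set with }\mu(B)>e^{-u^2}\}.$$
This function is nonincreasing. We have $g_\mu(u)\geq r$ if and only if every Borel set of diameter less than $r$ has measure at most $e^{-u^2}$. The image of $\mu$ under a map $F$ is denoted by $F\mu$. A number is called \emph{dyadic} if it belongs to $\{1,2,4,\ldots\}$.

\begin{lemma}\label{lem:width}
If $u\geq1$ and $S$ is a compact set with $\mu(S)\geq e^{-2u^2}$, then
$$w(S)\geq c\int_{3u}^\infty g_\mu(t)\,dt.$$
\end{lemma}

\begin{proof}
Take the sets $T_j$ of (F4). Consider the indices $j$ with $2^j\geq u^2$, and put $t_j:=2\cdot2^{j/2}$. The points at distance less than $g_\mu(t_j)/3$ from $T_j$ form a set of measure at most $2^{2^j}e^{-t_j^2}\leq e^{-3\cdot2^j}$. The sum of these bounds is less than $e^{-2u^2}$, so some $y\in S$ belongs to none of these sets. For this $y$, (F4) gives $\sum_jt_jg_\mu(t_j)\leq Cw(S)$. The conclusion follows because $g_\mu$ is nonincreasing and the first $t_j$ is at most $3u$.
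\end{proof}

\begin{lemma}\label{lem:image}
Let $\psi$ be a modulus or the identity. Let $F:\R^m\to\R^d$ be a random continuous map such that
$$P\big(\|F(y)-F(y')\|\leq\eta\,\psi(\|y-y'\|)\big)\leq(C_0\eta)^{d/4}\qquad(y\neq y',\ \eta>0).$$
Then, for every fixed $\mu$ and $u\geq1$, with probability at least $1-e^{-u^2}$,
$$g_{F\mu}(u)\geq(3C_0)^{-1}e^{-16u^2/d}\,\psi(g_\mu(2u)).$$
\end{lemma}

\begin{proof}
We may assume that $r:=g_\mu(2u)>0$. Let $\eta:=C_0^{-1}e^{-16u^2/d}$. The pairs $(y,y')$ with $\|y-y'\|<r/3$ have $\mu\otimes\mu$-measure at most $e^{-4u^2}$. Applying the hypothesis to the other pairs, we get
$$\E\big[(\mu\otimes\mu)\{(y,y'):\|F(y)-F(y')\|\leq\eta\psi(r/3)\}\big]\leq2e^{-4u^2}.$$
By Markov's inequality, the quantity in square brackets is at most $e^{-2u^2}$ outside an event of probability at most $2e^{-2u^2}\leq e^{-u^2}$. In that case every Borel set $B$ with $\diam B<\eta\psi(r/3)$ satisfies $(F\mu)(B)^2\leq e^{-2u^2}$. Finally $\psi(r/3)\geq\psi(r)/3$.
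\end{proof}

By (F1), Lemma \ref{lem:image} applies to $F=W$ and gives the first term of $\mathcal{P}_d$. The integral term of $\mathcal{P}_d$ comes from points on which $W$ acts atypically, and the measure $W\mu$ does not detect them. The next lemma constructs a second measure which does.

\begin{lemma}\label{lem:inflation}
Let $d\geq2$ and $u_1\geq1$, and let $D$ be a profile. Let $S\subset\R^m$ be compact and $D$-small from $u_1$, and let $\mu$ be a probability measure on $S$. There exists a probability measure $\nu$ on $WS$, depending on $W$, such that for every dyadic $u\geq u_1$, with probability at least $1-e^{-u^2}$,
$$g_\nu(u)\geq\frac{c\,e^{-8u^2/d}}{\sqrt d}\int_{3u}^\infty g_\mu(t)\,dt-C\Big(1+\frac u{\sqrt d}\Big)D(u).$$
\end{lemma}

\begin{proof}
\emph{Step 1: we remove the thin parts of $S$.} For each dyadic $u\geq u_1$, cover $S$ by at most $e^{u^2}$ open sets of diameter at most $2D(u)$, which we call the cells of level $u$. Put $S^0:=S$. Obtain $S^{i+1}$ from $S^i$ by deleting every cell $B$, of any level $u$, such that $\mu(B\cap S^i)<e^{-2u^2}$. A cell removes mass only the first time it is deleted. So the total mass removed is at most $\sum_{u\ \mathrm{dyadic}}e^{-u^2}<1$, and the compact set $S':=\bigcap_iS^i$ is not empty.

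From now on we consider only the cells which meet $S'$. Such a cell $B$, of level $u$, was never deleted, so $\mu(B\cap S')\geq e^{-2u^2}$. Let $S_B$ be the closure of $B\cap S'$, and fix $z_B\in S_B$. By Lemma \ref{lem:width},
\begin{equation}\label{eq:local-width}
w(S_B)\geq\tau(u):=c\int_{3u}^\infty g_\mu(t)\,dt.
\end{equation}

\emph{Step 2: we define $\nu$.} Let $\theta$ be uniform on the Euclidean unit sphere of $\R^d$ and independent of $W$. Write
$$W=\theta\xi^{\top}+W^\perp,\qquad\xi:=W^\top\theta,\qquad W^\perp:=(\mathrm{Id}-\theta\theta^\top)W.$$
Given $\theta$, the vector $\xi$ is distributed as a row of $W$ and is independent of $W^\perp$. Let $y^*$ and $y_B^*$ be the maximizers of $\langle\xi,\cdot\rangle$ on $S'$ and on $S_B$. They are almost surely unique, because the support function of a compact set is differentiable almost everywhere. In particular, at each level, $y^*=y_B^*$ for a cell $B$ which contains $y^*$. We define $\nu$ as the conditional law of $Wy^*$ given $W$.

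\emph{Step 3: we locate $Wy_B^*$.} Fix a level $u$. For a cell $B$ of this level,
$$Wy_B^*=Wz_B+\theta\max_{y\in S_B}\langle\xi,y-z_B\rangle+W^\perp(y_B^*-z_B).$$
We apply (F3) to the maximum, recalling that $\|\theta\|=1/\sqrt d$. We apply (F1) to the last term, conditionally on $(\theta,\xi)$. In both cases we use $3u$ in place of $u$. We find that
\begin{equation}\label{eq:location}
\|Wy_B^*-Wz_B-w(S_B)\theta\|\leq\epsilon(u):=C(1+u/\sqrt d)D(u)
\end{equation}
with probability at least $1-3e^{-9u^2}$. Let $E$ be the event that \eqref{eq:location} fails for some cell of level $u$, so that $P(E)\leq3e^{-8u^2}$. By Markov's inequality, $P(E\mid W)\leq e^{-u^2}/2$ outside a set of matrices $W$ of probability at most $6e^{-7u^2}\leq e^{-u^2}$.

\emph{Step 4: we conclude.} Fix $W$ outside this set. We may assume that $\tau(u)>0$. A subset of the unit sphere with Euclidean diameter at most $\eta$ has uniform measure at most $(C\eta)^{d-1}$. We take $\eta:=ce^{-8u^2/d}$, with $c$ so small that this bound is at most $e^{-4u^2}$. Let $A\subset\R^d$ be a Borel set with
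$$\diam A<\eta\tau(u)/\sqrt d-2\epsilon(u).$$
If $Wy^*\in A$ and $E$ does not occur, then for some cell $B$ of level $u$ the point $w(S_B)\theta$ is within distance $\epsilon(u)$ of $A-Wz_B$. By \eqref{eq:local-width}, for each $B$ this confines $\theta$ to a set of Euclidean diameter at most $\eta$. Hence
$$\nu(A)\leq e^{-u^2}/2+e^{u^2}e^{-4u^2}\leq e^{-u^2}.$$
This proves that $g_\nu(u)\geq\eta\tau(u)/\sqrt d-2\epsilon(u)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sup}}

(i) Apply Lemma \ref{lem:cover} with $u_0=u$. Then, conditionally on the hidden layers, apply Lemma \ref{lem:chaining} to $S_L$ and $W^{(L+1)}$, with $3^Lu$ in place of $u$. Since $\sigma$ and $f_L$ are bounded, all the increments of $Z^{(L+1)}$ on $T$ are at most $C(u+\Lambda_L)$, with probability at least $1-(2L+1)e^{-u^2}$. We conclude by using \eqref{eq:onepoint} at one point of $T$.

(ii) Let $\sigma=\sigma_\omega$. Fix a dyadic constant $u_1$ so large that both of the following hold:
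\begin{itemize}
\item with probability at least $7/8$, every $S_\ell$ is $Kf_\ell(\cdot/K)$-small from $u_1$, with $K$ as in Lemma \ref{lem:cover};
\item $2^{L+2}\sum_ue^{-u^2}\leq1/8$, where the sum runs over the dyadic $u\geq u_1$.
\end{itemize}
We prove by induction on $\ell$ that, outside some exceptional events,
$$(\star):\ \left\{\begin{array}{l}
\mbox{$S_\ell$ carries $2^\ell$ probability measures $\mu_i$ such that}\\[2pt]
\mbox{$\sum_ig_{\mu_i}(u)\geq K_\ell^{-1}f_\ell(K_\ell u)$ for all $u\geq1$,}
\end{array}\right.$$
where $K_\ell$ is a constant. For $\ell=0$ we take the uniform measure on a segment in $T$, for which $g_\mu(u)\geq ce^{-u^2}$.

Now we condition on the first $\ell-1$ layers, and we write $f:=f_{\ell-1}$ and $d:=n_\ell$. Suppose that $(\star)$ holds for $\ell-1$ and that $S_{\ell-1}$ is $Kf(\cdot/K)$-small from $u_1$. By increasing the constants, we may use the same dyadic $K$ in both statements. By rotation invariance we may realize $W^{(\ell)}$ as $OW$, where $O$ is Haar distributed and $W,O,b^{(\ell)}$ are independent.

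Each $\mu_i$ gives two measures on $WS_{\ell-1}$: the image $W\mu_i$, and the measure $\nu_i$ of Lemma \ref{lem:inflation}. Put
$$G:=\sum_i(g_{W\mu_i}+g_{\nu_i}),\qquad A(u):=\frac1{\sqrt d}\int_u^\infty f(t)\,dt.$$
Outside the exceptional events of Lemmas \ref{lem:image} and \ref{lem:inflation}, for all dyadic $u\geq u_1$,
\begin{align}
G(u)&\geq c\,e^{-16u^2/d}f(2Ku),\label{eq:G1}\\
G(u)+C(1+u/\sqrt d)f(u/K)&\geq c\,e^{-8u^2/d}A(3Ku).\label{eq:G2}
\end{align}
We use \eqref{eq:G2} with $2K^2u$ in place of $u$. Its left-hand side is then at most $Ce^{17u^2/d}G(u)$, by \eqref{eq:G1} and because $G$ is nonincreasing. Hence
$$G(u)\geq c\,e^{-(17+32K^4)u^2/d}A(6K^3u).$$
Together with \eqref{eq:G1}, this gives $G(u)\geq c\,\mathcal{P}_df(Cu)$ for all dyadic $u\geq u_1$.

The measures $W\mu_i$ and $\nu_i$ do not depend on $(O,b^{(\ell)})$. The map $F(y)=\sigma_\omega(b^{(\ell)}+Oy)$ sends them to $2^\ell$ measures $\mu_i'$ on $S_\ell$. By Lemmas \ref{lem:smallball} and \ref{lem:image} and the subadditivity of $\omega$, outside further exceptional events,
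$$\sum_ig_{\mu_i'}(u)\geq c\,e^{-16u^2/d}\,\omega(G(2u))\geq c\,\mathcal{R}_df(Cu)=cf_\ell(Cu)$$
for all dyadic $u\geq u_1$. For every $u\geq1$, the interval $[u_1u,2u_1u]$ contains a dyadic number. So $(\star)$ follows for $\ell$ by monotonicity.

At layer $\ell$ we discarded, for each dyadic $u\geq u_1$, at most $2^{\ell+1}$ events of probability at most $e^{-u^2}$. By the choice of $u_1$, $(\star)$ holds for $\ell=L$ with probability at least $3/4$. In that case we apply Lemma \ref{lem:width} with $u=1$ to each $\mu_i$ and add the bounds. Since $f_L\leq1$, we get
$$w(S_L)\geq c\int_{3K_L}^\infty f_L(t)\,dt\geq c\Lambda_L-C.$$
Given the hidden layers, $\sup_{x\in T}Z_1^{(L+1)}(x)$ has mean $w(S_L)$ and, by (F3), variance at most $C$. Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{th:criterion}}

Part (ii) follows from Theorem \ref{th:sup}(ii) and Lemma \ref{lem:LD}(b), because $s_n\to\infty$.

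For part (i) we first show that
\begin{equation}\label{eq:monotone}
\Lambda_\ell\geq e^{-2}\min\{\Lambda_{\ell-1}/2,\sqrt{n_\ell}\}\qquad(1\leq\ell\leq L).
\end{equation}
Since $\omega(t)\geq\min\{t,1\}$, for $u\leq\sqrt{n_\ell}$ we have both
$$f_\ell(u)\geq e^{-2}f_{\ell-1}(u)\quad\mbox{and}\quad f_\ell(u)\geq e^{-2}\min\Big\{1,\frac1{\sqrt{n_\ell}}\int_{\sqrt{n_\ell}}^\infty f_{\ell-1}\Big\}.$$
One of the integrals of $f_{\ell-1}$ over $[0,\sqrt{n_\ell}]$ and $[\sqrt{n_\ell},\infty)$ is at least $\Lambda_{\ell-1}/2$. Integrating the corresponding inequality over $[0,\sqrt{n_\ell}]$ gives \eqref{eq:monotone}.

For large $n$ all the hidden widths are at least $s_n/2$. So the hypothesis and \eqref{eq:monotone} give $\Lambda_\ell/\sqrt{s_n}\to0$ for every $\ell\leq L$. Fix $M\geq1$ and $\delta>0$, and put
$$\rho_\ell:=\sup\{\|\phi_\ell(x)-\phi_\ell(x')\|:x,x'\in T,\ |x-x'|\leq\delta\},$$
so that $\rho_0\leq\delta$. We apply Lemma \ref{lem:cover} with $u_0=\sqrt{Ms_n}$. We also apply Lemma \ref{lem:chaining} with $u=3^Lu_0$ to each pair $S_\ell$, $W^{(\ell+1)}$, conditionally on the first $\ell$ layers. Note that $Kf_\ell(u/K)\leq K^2\Lambda_\ell/u$, since $f_\ell$ is nonincreasing. Using \eqref{eq:vector-modulus} we obtain, with probability at least $1-(3L+1)e^{-Ms_n}$,
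\begin{align*}
\rho_{\ell+1}&\leq C_M\,\omega\big(\rho_\ell+\Lambda_\ell/\sqrt{s_n}\big)\qquad(0\leq\ell<L),\\
\mathrm{osc}_\delta(Z^{(L+1)})/\sqrt{s_n}&\leq C_M\big(\rho_L+\Lambda_L/\sqrt{s_n}\big),
\end{align*}
where $C_M$ does not depend on $n$ or $\delta$. The resulting deterministic bound on $\mathrm{osc}_\delta(Z^{(L+1)})/\sqrt{s_n}$ tends to zero when $n\to\infty$ and then $\delta\to0$. Since $M$ is arbitrary, Lemma \ref{lem:LD}(a) applies. \qed

\subsection{Proof of Theorem \ref{th:continuous}}

(i) A standard Gaussian $d\times m$ matrix has Euclidean operator norm larger than $\sqrt d+\sqrt m+t$ with probability at most $e^{-t^2/2}$ (see \cite[Section 7.3]{Vershynin}). Fix $M\geq1$. Since all the $\gamma_\ell$ are finite, there exists $R=R(M)$ such that, with probability at least $1-Ce^{-Mv_n^*}$,
$$\|b^{(\ell)}\|\leq R,\qquad\|W^{(\ell)}y\|\leq R\|y\|,\qquad\|W^{(L+1)}y\|\leq R\sqrt{v_n^*}\,\|y\|$$
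for all $\ell\leq L$ and all vectors $y$ of the appropriate dimension. On this event $\|Z^{(\ell)}(x)\|\leq R'$ for all $x\in T$ and $\ell\leq L$, where $R'$ does not depend on $n$.

Given $\varepsilon>0$, choose $\eta>0$ such that $|\sigma(t)-\sigma(t')|\leq\varepsilon$ whenever $|t|\leq R'/\varepsilon$ and $|t-t'|\leq\eta$. For all $t,t'\in\R$ we then have
$$|\sigma(t)-\sigma(t')|\leq\varepsilon+2\|\sigma\|_\infty\big(\varepsilon|t|/R'+|t-t'|/\eta\big).$$
So, in every dimension, $\|y\|\leq R'$ and $\|y-y'\|\leq\varepsilon\eta$ imply
$$\|\sigma(y)-\sigma(y')\|\leq(1+4\|\sigma\|_\infty)\varepsilon.$$
On the event above, $Z^{(L+1)}/\sqrt{v_n^*}$ is therefore a composition of $2L+1$ maps, each with a deterministic modulus of continuity which does not depend on $n$. Lemma \ref{lem:LD}(a) applies.

(ii) and (iii). Let $s_n$ be the speed under consideration. In both cases there exists $p\leq L$ such that $\varepsilon_n:=\sqrt{s_n/n_p}\to0$. Let $t_n>0$ be the value of $\mathcal{P}_{n_p}f_{p-1}(\sqrt{n_p})$ computed with the smallest modulus, $\min\{t,1\}$. The recursion \eqref{eq:Lambda} is monotone in $\omega$. Hence, for every modulus $\omega$,
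$$\Lambda_p\geq\sqrt{n_p}\,f_p(\sqrt{n_p})\geq e^{-1}\sqrt{n_p}\,\omega(t_n).$$
Choose an infinite set $\mathcal{N}$ of indices with $\sum_{n\in\mathcal{N}}\varepsilon_n\leq1$, and define
$$\omega(t):=\min\Big\{1,\ t+\sum_{n\in\mathcal{N}}\varepsilon_n\min\{1,t/t_n\}\Big\}.$$
This is a modulus, and $\omega(t_n)\geq\varepsilon_n$ for $n\in\mathcal{N}$. Along $\mathcal{N}$ we get $\Lambda_p\geq e^{-1}\sqrt{s_n}$, and then $\Lambda_L\geq c\sqrt{s_n}$ by \eqref{eq:monotone}. By Theorem \ref{th:criterion}(ii), the functional principle fails for $\sigma_\omega$. \qed

\section{Results for proportional widths and some examples}\label{sec:examples}

We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants, uniformly for large $n$. For profiles, $f\approx g$ means that $f\leq Kg(\cdot/K)$ and $g\leq Kf(\cdot/K)$, with $K$ independent of $n$. This implies $\int f\asymp\int g$ and, by \eqref{eq:dilation}, $\mathcal{R}_df\approx\mathcal{R}_dg$. We denote by $\omega^{\circ\ell}$ the $\ell$-fold iterate of $\omega$.

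\begin{proposition}\label{prop:proportional}
If Condition \ref{c:widths} holds with $\gamma_1,\ldots,\gamma_L<\infty$, then
$$\Lambda_L\asymp\int_0^{\sqrt{v_n^*}}\omega^{\circ L}(e^{-u^2})\,du.$$
\end{proposition}

\begin{proof}
Put $v:=v_n^*$, $r_\ell(u):=\omega^{\circ\ell}(e^{-u^2})$ and $F_\ell(u):=e^{-u^2/v}r_\ell(u)$. Clearly $f_0\approx F_0$. Since $r_{\ell-1}$ is nonincreasing, $\int_u^\infty F_{\ell-1}\leq\sqrt vF_{\ell-1}(u)$. As $n_\ell\asymp v$, it follows that
$$e^{-Cu^2/v}r_{\ell-1}(u)\leq\mathcal{P}_{n_\ell}F_{\ell-1}(u)\leq Cr_{\ell-1}(u).$$
By the concavity of $\omega$ we get
$$e^{-Cu^2/v}r_\ell(u)\leq\mathcal{R}_{n_\ell}F_{\ell-1}(u)\leq Ce^{-cu^2/v}r_\ell(u).$$
So $f_\ell\approx F_\ell$ by induction. Finally $\int_0^\infty F_L\asymp\int_0^{\sqrt v}r_L$, because $r_L$ is nonincreasing.
\end{proof}

In the examples we assume Condition \ref{c:widths} and, for the ``only if'' statements, Condition \ref{c:nondeg}.

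\begin{example}
Let $\omega(t)=\min\{t^\alpha,1\}$ with $0<\alpha\leq1$. By induction $f_\ell(u)\leq Ke^{-u^2/K}$, with $K$ independent of the widths, so $\Lambda_L$ is bounded. Thus, for every bounded H\"older continuous activation, the functional principle holds for all widths and all admissible speeds. In particular we obtain functional moderate deviations for the hyperbolic tangent, the sigmoid and the sine.
\end{example}

\begin{example}\label{ex:log}
Let $0<\beta<1/2$, and let $\omega(t)=(1+\frac12\log(1/t))^{-\beta}$ for $0<t\leq1$. Differentiation shows that $\omega$ is concave. Suppose that all the $\gamma_\ell$ are finite, and write $\log^{(k)}$ for the $k$-fold iterated logarithm, with $\log^{(0)}v=v$. Proposition \ref{prop:proportional} gives
$$\Lambda_L\asymp\sqrt{v_n^*}\,(\log^{(L-1)}v_n^*)^{-\beta}.$$
So the functional principle with speed $1/a_n$ holds for all $\sigma\in H^\omega$ if and only if
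$$a_nv_n^*=o\big((\log^{(L-1)}v_n^*)^{2\beta}\big).$$
Each additional layer adds one logarithm to this restriction, while the principle with speed $v_n^*$ holds at every depth.
\end{example}

\begin{example}
Take the modulus of Example \ref{ex:log}, $L=2$, and widths of any order. As in the proof of Proposition \ref{prop:proportional}, we have $f_1\approx F$, where $F(u):=e^{-u^2/n_1}(1+u)^{-2\beta}$.

Suppose that $n_2\leq n_1$, and put $r:=n_1^{1/2-\beta}/\sqrt{n_2}$. Then $\mathcal{P}_{n_2}F(u)\geq cr$ for $u\leq\sqrt{n_2}$, and $\mathcal{P}_{n_2}F(u)\leq(1+u)^{-2\beta}+Cr$ for all $u$. The term $(1+u)^{-2\beta}$ contributes at most $C\sqrt{n_2}(\log n_2)^{-\beta}$ to $\Lambda_2$. Since $r\geq n_2^{-\beta}$, we have $\omega(r)\geq c(\log n_2)^{-\beta}$, and therefore
$$\Lambda_2\asymp\sqrt{n_2}\;\omega\big(n_1^{1/2-\beta}/\sqrt{n_2}\big).$$

Suppose instead that $n_2\geq n_1$. Then $\mathcal{P}_{n_2}F\approx F$, so that
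$$f_2(u)\approx e^{-u^2/n_2}\big(\log(2+u)+u^2/n_1\big)^{-\beta}.$$
We bound the integral from below by evaluating at $u=\sqrt{n_2}$, and from above by keeping either of the two summands. This gives
$$\Lambda_2\asymp\sqrt{n_2}\,(\log n_1+n_2/n_1)^{-\beta}.$$

Comparing these two formulas with $\min\{n_1,n_2\}^{1/2}$, we conclude that the functional principle with speed $v_n^*$ holds for all $\sigma\in H^\omega$ if and only if
$$n_1^{1-2\beta}=o(n_2)\quad\mbox{and}\quad n_2=o\big(n_1(\log n_1)^{2\beta}\big).$$
Thus the first layer may be polynomially wider than the second, whereas the second may exceed the first only by a logarithmic factor.
\end{example}

\end{document}
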